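\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\val}{\mathrm{val}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Nearly Optimal Multistage Online Maxmin Allocation \\ with One Step of Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multistage online maxmin allocation problem, $m$ indivisible entities are distributed among $n$ players at each of $\tau$ time steps, subject to restriction lists and values that change over time. A solution earns the minimum value received by a player at every step, plus a fixed reward whenever an entity stays with its player. We ask how well a deterministic algorithm can do with 1-lookahead when its running time is not limited. The best competitive ratio known in this setting was $2-\sqrt{3} \approx 0.268$. We give an algorithm with a ratio greater than $0.4078$, and we prove that no deterministic algorithm exceeds $\sqrt{2}-1 \approx 0.4142$. For all-or-nothing inputs, in which the minimum value of every allocation is either zero or optimal, we show that the best deterministic ratio is exactly $\sqrt{2}-1$. The impossibility result needs only 21 players, and its single-shot instances are bipartite matching problems. A variant shows that for every $w \geq 1$, the best deterministic ratio with $w$-lookahead is strictly less than the best randomized ratio, which is $w/(w+1)$.
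\end{abstract}

\section{Introduction}

Jobs are assigned to servers, and engineers to construction sites, not once but again and again. Each assignment should be fair, in the sense that the worst served recipient does well. Successive assignments should also be similar, because it is costly to move a job or a person. The two goals conflict when the data change, and the conflict usually has to be resolved with only a short view of the future.

The single-shot problem is known as \emph{maxmin allocation} or the \emph{Santa Claus} problem~\cite{BS06}. A set $E$ of $m$ indivisible \emph{entities} is to be divided among a set $P$ of $n$ \emph{players} so that the smallest total value received by a player is as large as possible. Any approximation ratio above $1/2$ is NP-hard to achieve~\cite{BD05}. Polynomial-time algorithms achieve $\Omega(m^{-\varepsilon})$ in general~\cite{CCK09}, and $1/(4+\varepsilon)$ when each entity has only one positive value~\cite{CM19,DRZ20}.

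Following work on multistage optimization such as~\cite{GTW14}, Bampis, Escoffier, and Mladenovic~\cite{BEM18} introduced the version that we study. At each time $t \in [1,\tau]$, an entity $e$ may be given only to a player in its \emph{restriction list} $L_t(e)$, and it is worth $v_t(e,p) \geq 0$ to player $p$. A solution earns the minimum total value of a player at every time step. It also earns a fixed \emph{stability reward} $\Delta$ each time an entity stays with the same player from one step to the next. An online algorithm with \emph{$w$-lookahead} must fix its allocation at time $t$ knowing only the lists and values up to time $t+w$.

No constant competitive ratio is possible without lookahead~\cite{BEM18}, so $w=1$ is the basic case. Given a $\rho$-approximation algorithm for the single-shot problem, the 1-lookahead algorithm in~\cite{BEM18} has a ratio of about $\rho/(4\rho+2)$. Cheng~\cite{C21} obtained the ratio $(1-c)\rho$ for every $w \geq 1$, where $c>0$ satisfies $wc^2 = \rho(w+1)(1-c)$. One of the settings that motivate~\cite{C21} is planning, where there is time to solve the single-shot problem exactly. For $\rho = 1$ and $w=1$, the two ratios are about $1/6$ and $2-\sqrt{3} \approx 0.268$. In each period, Cheng's analysis counts either the minimum values or the stability rewards, and the paper ends by suggesting that counting both may help. How much can be gained was left open.

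Two more general models are relevant. Bampis, Escoffier, Schewior, and Teiller~\cite{BEST19} allow an arbitrary family of feasible sets at every step and reward the intersection of consecutive sets. They show that the best deterministic ratio with 1-lookahead is exactly $1/4$. (They also prove a limit of $\sqrt{2}-1$ for a different model, with a Hamming reward and no lookahead.) The benefit task systems of Jayram et al.~\cite{JKKSS01} also contain our problem, with allocations as states. With unlimited running time, their algorithms give ratios that tend to 1 as $w$ grows. These general results do not improve on $2-\sqrt{3}$ for $w=1$.

We determine the best deterministic ratio for 1-lookahead to within two percent. As in~\cite{BEST19}, running time is not limited. Our algorithm has competitive ratio $r_0 = 0.4078\ldots$, the root in $(0,1/2)$ of $r^3 = 2(1-2r)^2$ (Theorem~\ref{thm:main}), and no deterministic algorithm has a ratio greater than $\sqrt{2}-1 = 0.4142\ldots$ (Theorem~\ref{thm:limit}). The gap closes for \emph{all-or-nothing} inputs, in which every allocation has minimum value either zero or optimal. For these inputs the best deterministic ratio is exactly $\sqrt{2}-1$. We also show that for every $w \geq 1$, the best deterministic ratio is strictly less than the best randomized ratio $w/(w+1)$.

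Our main algorithm does not run in polynomial time unless it may call an exact single-shot algorithm on auxiliary instances. When all positive values within a time step are equal, a simpler rule achieves $(3-\sqrt{5})/2 \approx 0.382$ in polynomial time (Theorem~\ref{thm:poly}).

\section{Notation}

The instance $I_t$ consists of $L_t(\cdot)$ and $v_t(\cdot,\cdot)$. An \emph{allocation} for $I_t$ is a set $X$ of pairs $(e,p)$ with $p \in L_t(e)$ in which no entity occurs twice. Its minimum value is
\[
\nu(X) = \min_{p \in P} \sum_{e \,:\, (e,p) \in X} v_t(e,p),
\]
and $\nu^*_t$ is the largest minimum value of an allocation for $I_t$. An input is \emph{all-or-nothing} if $\nu(X) \in \{0,\nu^*_t\}$ for every $t$ and every allocation $X$ for $I_t$. This holds, for example, if at each step fewer than $2n$ entities are available and all positive values are equal.

If $\Delta = 0$, the time steps are independent. So we assume that $\Delta > 0$ and scale the values to make $\Delta = 1$. As in~\cite{C21}, the instances after time $\tau$ are empty: all their lists are empty, and their only allocation is $\emptyset$. We take $I_0$ to be empty too. The objective value of a solution $A_{1:\tau} = (A_1,\ldots,A_\tau)$ is then
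\[
\val(A_{1:\tau}) = \sum_{t=1}^{\tau} \bigl(|A_{t-1} \cap A_t| + \nu(A_t)\bigr).
\]
Let $O_{1:\tau}$ be an optimal offline solution. An algorithm has \emph{competitive ratio} $r$ if its output always satisfies $\val(A_{1:\tau}) \geq r \cdot \val(O_{1:\tau})$. For a randomized algorithm, the input is fixed in advance and we take the expectation of the left hand side.

For an allocation $X$ for $I_t$, define
\begin{align*}
\kappa(X) &= \bigl|\{(e,p) \in X : p \in L_{t+1}(e)\}\bigr|, \\
\mu(X) &= \max\bigl\{|X \cap Z| + \nu(Z) : \text{$Z$ is an allocation for $I_{t+1}$}\bigr\}.
\end{align*}
After choosing $X$, the largest stability reward available at time $t+1$ is $\kappa(X)$, and the largest total reward available at time $t+1$ is $\mu(X)$. With 1-lookahead, both are known at time $t$.

\section{Multistage online maxmin allocation}

\subsection{Overview and debts}

Let $r$ be the ratio that we aim for. We let the algorithm fall behind $r$ times the value of an offline solution by a \emph{debt}, provided that the debt is backed by rewards that are visible in the next instance. Giving partial credit for future rewards is a familiar idea, used for instance in~\cite{C21,JKKSS01}.

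Our improvement has two sources. First, the algorithm may keep all its old assignments and still place the other entities as an offline solution does. This is impossible for general set families, and it is the reason that the limit of $1/4$ in~\cite{BEST19} does not apply. Second, we use two kinds of debt. One depends only on our own allocation. The other also depends on the allocation that the offline solution will use next. It is larger when that allocation has a large minimum value, because we can then repay more by copying it.

Besides $r$, the algorithm has a parameter $\delta$. Put
\[
\theta = \frac{r}{1-r}, \qquad h = 1-\theta, \qquad a = \theta r, \qquad \eta = r - \delta.
\]
We use two settings.
\begin{itemize}
\item \emph{General setting:} $r = r_0$ and $\delta = h^2$. Since $h = (1-2r)/(1-r)$, the equation $r^3 = 2(1-2r)^2$ is equivalent to $r = h+h^2$. Hence $\eta = h$ and $a = (1-h)(h+h^2) = h-h^3$. Numerically, $\theta \approx 0.689$, $h \approx 0.311$, and $a \approx 0.281$.

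\item \emph{All-or-nothing setting:} $r = \sqrt{2}-1$ and $\delta = 0$. Here $\theta = 1/\sqrt{2}$, $\eta = r$, and
\begin{equation}
a = h, \qquad r+h = \theta, \qquad r-h = hr, \qquad 1-2r = r^2. \label{eq:aon}
\end{equation}
\end{itemize}
In both settings,
\begin{equation}
\theta(1-r) = r, \qquad h+a = 1-r, \qquad a = h(1-\delta), \qquad 0 \leq \delta \leq h \leq \theta^2. \label{eq:const}
\end{equation}

Each time step is labeled either \emph{planned} or \emph{greedy}. The debt after step $t$ is the following function of an allocation $Z$ for $I_{t+1}$:
\begin{equation}
D_t(Z) = \begin{cases}
h\,\mu(A_t) + a\,\kappa(A_t), & \text{if step $t$ is planned}; \\
h\,\nu^*_{t+1} + \max\{a\,\kappa(A_t),\; \eta\,\nu(Z)\}, & \text{if step $t$ is greedy}.
\end{cases} \label{eq:debt}
\end{equation}

\subsection{Merged allocations}

The next lemma is the only property of allocations that we need. It says that keeping $k$ old assignments costs at most $k$ stability rewards in the following step.

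\begin{lemma}
\label{lem:merge}
Let $A$, $Y$, and $Z$ be allocations for $I_{t-1}$, $I_t$, and $I_{t+1}$, respectively, and let $k = \kappa(A)$. There is an allocation $X$ for $I_t$ such that:
\begin{enumerate}[{\em (i)}]
\item $|A \cap X| \geq k$;
\item $|X \cap Z| \geq |Y \cap Z| - k$;
\item $\kappa(X) \geq \kappa(Y') - k$ for every allocation $Y'$ for $I_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E'$ be the set of entities $e$ with $L_t(e) \cap L_{t+1}(e) \neq \emptyset$. We build $X$ in three rounds. First, take the $k$ pairs $(e,p) \in A$ with $p \in L_t(e)$. This gives (i). Second, add every pair of $Y \cap Z$ whose entity is still unassigned. At most $k$ pairs are skipped, which gives (ii). Third, assign every remaining $e \in E'$ to a player in $L_t(e) \cap L_{t+1}(e)$. Every entity of $E'$ that was not used in the first round is counted in $\kappa(X)$. So $\kappa(X) \geq |E'| - k$, and (iii) follows because $\kappa(Y') \leq |E'|$.
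\end{proof}

\subsection{Online algorithm}

Write $g_t(X) = |A_{t-1} \cap X| + \nu(X)$ for the reward of choosing $X$ at time $t$. Algorithm~\ref{alg:main} shows our algorithm, DebtMaxmin. It finds the allocation $S_t$ that maximizes the reward plus the debt allowed after a planned step. It compares this maximum with the worst case of the old debt plus $r$ times the next offline reward. If the maximum is large enough, it uses $S_t$. Otherwise, it collects the reward that backed the old debt.

\begin{algorithm}[t]
\caption{DebtMaxmin}
\label{alg:main}
\begin{algorithmic}[1]
\STATE{$A_0 \leftarrow \emptyset$; label step 0 greedy}
\FOR{$t = 1$ to $\tau$}
\STATE{$S_t \leftarrow$ an allocation $X$ for $I_t$ that maximizes $g_t(X) + h\,\mu(X) + a\,\kappa(X)$}
\STATE{$F \leftarrow g_t(S_t) + h\,\mu(S_t) + a\,\kappa(S_t)$}
\STATE{$V \leftarrow \max\{D_{t-1}(Y) + r|Y \cap Z| + r\,\nu(Z)\}$ over allocations $Y$ for $I_t$ and $Z$ for $I_{t+1}$}
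\IF{step $t-1$ is planned}
\STATE{$B_t \leftarrow$ an allocation for $I_t$ that maximizes $g_t$}
\ELSE
\STATE{$B_t \leftarrow$ an allocation for $I_t$ that maximizes $\nu$ and, subject to this, $\kappa$} \label{code:tie}
\ENDIF
\IF{$F \geq V$}
\STATE{$A_t \leftarrow S_t$; label step $t$ planned}
\ELSE
\STATE{$A_t \leftarrow B_t$; label step $t$ greedy}
\ENDIF
\STATE{output $A_t$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

DebtMaxmin remembers only its last allocation and one label, and it reads only $I_t$ and $I_{t+1}$. Each maximization ranges over at most two allocations, so enumeration takes $(n+1)^{2m}$ times a polynomial per step. For rational values, the maximizations can also be done in polynomial time by binary search with an NP oracle. An exact algorithm for the single-shot problem is such an oracle, since that problem is NP-hard.

\section{Analysis}

Our goal is to show that at every time $t \in [1,\tau]$, for all allocations $Y$ for $I_t$ and $Z$ for $I_{t+1}$,
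\begin{equation}
D_{t-1}(Y) + r|Y \cap Z| + r\,\nu(Z) \leq g_t(A_t) + D_t(Z). \label{eq:goal}
\end{equation}
If $F \geq V$, the left hand side is at most $V$ and the right hand side equals $F$. So only greedy steps need an argument.

Fix $t$. Let $k = \kappa(A_{t-1})$ and $z = \nu^*_{t+1}$. Let $b = \mu(A_{t-1})$ if step $t-1$ is planned, and let $b = \nu^*_t$ otherwise. In both cases $g_t(B_t) \geq b$. Define $d(Y) = D_{t-1}(Y) - hb$. By \eqref{eq:debt}, $d(Y) \geq ak$. We call $Y$ \emph{light} if $d(Y) = ak$ and \emph{heavy} otherwise. If $Y$ is heavy, then step $t-1$ is greedy and $d(Y) = \eta\,\nu(Y) > 0$.

Let $W(Y,Z) = hb + d(Y) + r|Y \cap Z|$, and consider
\[
U = \max_{Y,Z}\,\{W(Y,Z) + \delta\,\nu(Z)\}, \qquad V = \max_{Y,Z}\,\{W(Y,Z) + r\,\nu(Z)\}.
\]
The second quantity is the $V$ in the algorithm. Let $(Y_1,Z_1)$ attain $U$, and let $(Y_2,Z_2)$ attain $V$. For $i \in \{1,2\}$, write $d_i = d(Y_i)$, $\ell_i = |Y_i \cap Z_i|$, and $z_i = \nu(Z_i)$. The first pair is the offline move that threatens a greedy step, and the second is the one that threatens a planned step. The difficulty is that they can be unrelated.

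We bound $F$ from below by trying three allocations. Since $\mu(Y_i) \geq \ell_i + z_i$, $\kappa(Y_i) \geq \ell_i$, and $h+a = 1-r$,
\begin{equation}
F \geq \nu(Y_i) + (1-r)\ell_i + hz_i \qquad \text{for $i \in \{1,2\}$}. \label{eq:copy}
\end{equation}
Lemma~\ref{lem:merge}, applied to $A_{t-1}$, $Y_2$, and $Z_2$, gives an allocation $X$ with $g_t(X) \geq k$, $\mu(X) \geq \ell_2 - k + z_2$, and $\kappa(X) \geq \max\{\ell_1,\ell_2\} - k$. Therefore,
\begin{equation}
F \geq rk + h\ell_2 + a\max\{\ell_1,\ell_2\} + hz_2. \label{eq:merge}
\end{equation}
The next lemma states when a combination of these bounds answers both threats.

\begin{lemma}
\label{lem:weights}
Inequality \eqref{eq:goal} holds at time $t$ if there are $\omega_0,\omega_1,\omega_2 \geq 0$ with sum $\theta$ such that:
\begin{enumerate}[{\em (i)}]
\item $\omega_0 rk + \omega_1\nu(Y_1) + \omega_2\nu(Y_2) \geq hd_1 + \theta d_2$;
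\item $0 \leq hr - (1-r)\omega_1 \leq a\omega_0$;
\item $\omega_1 \leq \delta$.
\end{enumerate}
In particular, it holds if $Y_1$ and $Y_2$ are both light.
\end{lemma}
\begin{proof}
Let $c = hr - (1-r)\omega_1$. By (ii), $a\omega_0\max\{\ell_1,\ell_2\} \geq c\ell_1 + (a\omega_0 - c)\ell_2$. Multiply \eqref{eq:merge} by $\omega_0$, apply this bound, and add \eqref{eq:copy} multiplied by $\omega_i$ for $i \in \{1,2\}$. The coefficient of $\ell_1$ is $hr$. The coefficients of $\ell_1$ and $\ell_2$ sum to $(1-r)\theta = r$, so that of $\ell_2$ is $\theta r$. Using (i), we obtain
\[
\theta F \geq h(d_1 + r\ell_1) + \theta(d_2 + r\ell_2) + h\omega_1 z_1 + h(\theta - \omega_1)z_2.
\]
By (iii) and \eqref{eq:const}, the numbers $\delta - \omega_1$ and $h - \delta + \omega_1$ are non-negative. Their sum is $h$, and $z \geq \max\{z_1,z_2\}$. So
\[
h^2 z \geq h(\delta - \omega_1)z_1 + h(h - \delta + \omega_1)z_2.
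\]
Add the two inequalities, and add $hb$ to both sides. The coefficient of $z_2$ becomes $h(1-\delta) = a = \theta r$. Since $h+\theta = 1$,
\begin{align*}
\theta F + h(b + hz) &\geq h(hb + d_1 + r\ell_1 + \delta z_1) + \theta(hb + d_2 + r\ell_2 + rz_2) \\
&= hU + \theta V.
\end{align*}
If step $t$ is greedy, then $F < V$, and hence $b + hz > U$. For all $Y$ and $Z$, it follows that
\[
W(Y,Z) + r\,\nu(Z) \leq U + \eta\,\nu(Z) \leq b + hz + \eta\,\nu(Z) \leq g_t(B_t) + D_t(Z),
\]
which is \eqref{eq:goal}.

If $Y_1$ and $Y_2$ are light, take $(\omega_0,\omega_1,\omega_2) = (\theta,0,0)$. Both sides of (i) equal $ak$, condition (ii) reduces to $h \leq \theta^2$, and (iii) is immediate.
\end{proof}

\begin{lemma}
\label{lem:general}
In the general setting, \eqref{eq:goal} holds for every input.
\end{lemma}
\begin{proof}
Recall that $\eta = h$ and $\delta = h^2$. By Lemma~\ref{lem:weights}, it suffices to find weights when $Y_1$ or $Y_2$ is heavy. We first check condition (i).
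\begin{itemize}
\item Case~1: $Y_1$ is heavy and $Y_2$ is light. Take $(\omega_0,\omega_1,\omega_2) = (\theta - h^2, h^2, 0)$. Then $\omega_1\nu(Y_1) = hd_1$. Also $\omega_0 \geq \theta - \theta h = \theta^2$, so $\omega_0 rk \geq \theta ak = \theta d_2$.

\item Case~2: $Y_2$ is heavy. Take $(\omega_0,\omega_1,\omega_2) = (\theta - h, h^2, \theta h)$. Then $\omega_2\nu(Y_2) = \theta d_2$. If $Y_1$ is heavy, then $\omega_1\nu(Y_1) = hd_1$. If $Y_1$ is light, then $\omega_0 > 0.37 > h\theta$ gives $\omega_0 rk \geq hak = hd_1$.
\end{itemize}
In both cases the weights sum to $\theta$, and $\omega_1 = \delta$, so (iii) holds. For (ii), the number $hr - (1-r)h^2$ lies between $0.06$ and $0.08$, while $a\omega_0 \geq a(\theta - h) > 0.1$.
\end{proof}

In the all-or-nothing setting, condition (iii) forces $\omega_1 = 0$. A heavy $Y_1$ therefore needs a different argument, which uses the tie-breaking rule in line~\ref{code:tie}.

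\begin{lemma}
\label{lem:aon}
In the all-or-nothing setting, \eqref{eq:goal} holds for every all-or-nothing input.
\end{lemma}
\begin{proof}
We use the identities \eqref{eq:aon} throughout. The case of two light allocations is covered by Lemma~\ref{lem:weights}. If $Y_1$ is light and $Y_2$ is heavy, apply that lemma with $(\omega_0,\omega_1,\omega_2) = (r,0,h)$. Condition (i) holds because $r^2k \geq h^2k = hd_1$ and $h\,\nu(Y_2) = \theta r\,\nu(Y_2) = \theta d_2$. Condition (ii) holds because $a\omega_0 = hr$, and (iii) is immediate.

Suppose that $Y_1$ is heavy. Then step $t-1$ is greedy and $\nu(Y_1) > 0$, so $\nu(Y_1) = \nu^*_t = b$. It follows that $U = \theta b + r\ell_1$. By \eqref{eq:copy},
\begin{equation}
F \geq b + (1-r)\ell_1 \geq U + r^2\ell_1. \label{eq:FU}
\end{equation}
By line~\ref{code:tie}, $\kappa(B_t) \geq \kappa(Y_1) \geq \ell_1$. Assume that step $t$ is greedy and that \eqref{eq:goal} fails for some $Y$ and $Z$. Then
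\begin{equation}
W(Y,Z) + r\,\nu(Z) > b + hz + \max\{h\ell_1,\; r\,\nu(Z)\}. \label{eq:fail}
\end{equation}
We derive $F \geq V$, which contradicts the step being greedy. Note that $W(\cdot,\cdot) \leq U$, and that $\nu(Z)$ and $z_2$ belong to $\{0,z\}$.
\begin{itemize}
\item Case~1: $z_2 = 0$. Then $V = W(Y_2,Z_2) \leq U \leq F$ by \eqref{eq:FU}.

\item Case~2: $\nu(Z) = 0$. By \eqref{eq:fail}, $\theta b + r\ell_1 = U > b + hz + h\ell_1$. So $(r-h)\ell_1 > hz$, that is, $r\ell_1 > z$. Now \eqref{eq:FU} gives $F \geq U + rz \geq V$.

\item Case~3: $z_2 = \nu(Z) = z$. Let $W_2 = W(Y_2,Z_2)$. The choice of $(Y_2,Z_2)$ and \eqref{eq:fail} give $W_2 \geq W(Y,Z) > b + hz$. We also have
\[
\theta F \geq d_2 + r\ell_2 + \theta hz.
\]
If $Y_2$ is light, this follows from \eqref{eq:merge} and $\theta rk = d_2$. If $Y_2$ is heavy, it follows from \eqref{eq:copy} and $\theta\,\nu(Y_2) \geq r\,\nu(Y_2) = d_2$. Hence,
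\begin{align*}
\theta F &\geq W_2 - hb + \theta hz \\
&\geq W_2 - h(W_2 - hz) + \theta hz && (\because b < W_2 - hz) \\
&= \theta W_2 + hz && (\because h+\theta = 1) \\
&= \theta V. && (\because h = \theta r) \qedhere
\end{align*}
\end{itemize}
\end{proof}

\begin{theorem}
\label{thm:main}
\emph{DebtMaxmin} is deterministic and uses 1-lookahead. In the general setting, it has competitive ratio $r_0 > 0.4078$ on all inputs. In the all-or-nothing setting, it has competitive ratio $\sqrt{2}-1$ on all-or-nothing inputs.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:general} and~\ref{lem:aon}, we may apply \eqref{eq:goal} with $Y = O_t$ and $Z = O_{t+1}$ for every $t \in [1,\tau]$, where $O_{\tau+1} = \emptyset$. The debts telescope, and we get
\[
D_0(O_1) + r\bigl(\val(O_{1:\tau}) - \nu(O_1)\bigr) \leq \val(A_{1:\tau}) + D_\tau(\emptyset).
\]
Since $I_{\tau+1}$ is empty, $D_\tau(\emptyset) = 0$. Since step 0 is greedy and $\delta \leq h$, we have $D_0(O_1) \geq (h+\eta)\nu(O_1) \geq r\,\nu(O_1)$. Thus $\val(A_{1:\tau}) \geq r \cdot \val(O_{1:\tau})$.
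\end{proof}

The proof uses nothing about $\nu$ on $I_1,\ldots,I_\tau$ except that it is non-negative. So the ratio $r_0$ also holds for non-additive values. The ratio $\sqrt{2}-1$ also holds if each step pays a prize for meeting some fairness criterion and nothing otherwise.

Dropping $\mu$ and the greedy steps gives a weaker rule that can be implemented efficiently.

\begin{theorem}
\label{thm:poly}
For inputs in which all positive values within each time step are equal, there is a deterministic polynomial-time algorithm with 1-lookahead and competitive ratio $\gamma = (3-\sqrt{5})/2$.
\end{theorem}
\begin{proof}
Choose $A_t$ to maximize $g_t(X) + \gamma\,\kappa(X)$, and let $G_t$ be the maximum. Let $k = \kappa(A_{t-1})$ and $\ell = |O_t \cap O_{t+1}|$. Trying $X = O_t$ gives $G_t \geq \nu(O_t) + \gamma\ell$, and Lemma~\ref{lem:merge} gives $G_t \geq k + \gamma(\ell - k)$. Combine these bounds with weights $\gamma$ and $1-\gamma$. Since $(1-\gamma)^2 = \gamma$,
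\[
g_t(A_t) + \gamma\,\kappa(A_t) \geq \gamma\bigl(\nu(O_t) + |O_t \cap O_{t+1}|\bigr) + \gamma\,\kappa(A_{t-1}).
\]
Summing over $t$ proves the ratio, because $\kappa(A_0) = \kappa(A_\tau) = 0$.

The function $|A_{t-1} \cap X| + \gamma\,\kappa(X)$ is a sum of weights of the pairs in $X$. For each integer $j \in [0,m]$, maximizing it subject to every player receiving at least $j$ entities of positive value is a minimum cost flow problem. The best of these solutions maximizes $g_t(X) + \gamma\,\kappa(X)$.
\end{proof}

\section{Limits of online algorithms}

\subsection{Generations and survivors}

Fix a deterministic algorithm with $w$-lookahead, a number $\beta > 0$, and a large integer $N$. We build an input while simulating the algorithm. This is legitimate as long as $I_{t+w}$ depends only on $A_1,\ldots,A_{t-1}$.

There are 21 players: a player $p^*$ and five groups $Q_0,\ldots,Q_4$ of four players each. Group indices are taken modulo 5. Each group $Q_i$ is split into two pairs $Q_i^0$ and $Q_i^1$. Let $t_i = 1 + (i-1)w$. For $i \in [1,N]$, a \emph{generation} of 21 entities appears at time $t_i$ with the following lists.
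\begin{itemize}
\item For each $x \in \{0,1\}$, an entity $f_i^x$ has the list $Q_{i-1}^x \cup Q_i$, and its \emph{partner} has the list $Q_{i-1}^x$.
\item An entity $f_i^*$ has the list $\{p^*\} \cup Q_i$.
\item For each of the 16 players outside $Q_{i-1} \cup \{p^*\}$, one entity has a list consisting of that player alone.
\end{itemize}
At the times $t_1,\ldots,t_N$, every entity has value $\beta$ to every player in its list. All other values are zero.

After time $t_i$, the entities of generation $i$ have empty lists, except for one \emph{survivor} $s_i \in \{f_i^0,f_i^1,f_i^*\}$. Its list is $Q_i$ during $[t_i+1,t_{i+1}]$. Afterwards its list can only shrink, and it is empty by time $t_i + 4w$. We can therefore reuse the entities of generation $i$ for generation $i+5$, so 105 entities suffice. Only survivors can earn stability rewards. The \emph{life} of $s_i$ runs from $t_i$ until its last non-empty list in this generation.

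We take $s_1 = f_1^*$. Each generation is classified by what the algorithm does with its survivor.
\begin{itemize}
\item If $A_{t_i}$ does not assign $s_i$ to a player in $Q_i$, generation $i$ is \emph{missed}. We set $s_{i+1} = f_{i+1}^*$.

\item Otherwise, let $Q_i^{x_i}$ be the pair that does \emph{not} contain the player who holds $s_i$ in $A_{t_i}$. We give $s_i$ the list $Q_i^{x_i}$ at time $t_{i+1}+1$, and we set $s_{i+1} = f_{i+1}^{x_i}$. Generation $i$ is \emph{moved} if $A_{t_{i+1}}$ assigns $s_i$ to a player in $Q_i^{x_i}$, and \emph{unmoved} otherwise.
\end{itemize}
For $i=N$, the choice of $s_{i+1}$ is omitted. These choices depend on $A_{t_i}$ and first affect the instance at time $t_i + w + 1$, so they are legitimate. Their effect is that the algorithm cannot both place the new survivor and earn a positive minimum value, unless it has moved the old survivor early.

\begin{lemma}
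\label{lem:gadget}
Any input constructed in this way has the following properties.
\begin{enumerate}[{\em (i)}]
\item It is all-or-nothing.
\item The sum of the minimum values earned by the algorithm is at most $\beta$ times the number of generations that are missed or moved.
\item There is an offline solution that keeps every survivor with one player throughout its life, and has minimum value $\beta$ at time $t_{i+1}$ for every generation $i < N$ that is not missed.
\end{enumerate}
\end{lemma}
\begin{proof}
At time $t_i$, the player $p^*$ can receive only $f_i^*$. So every minimum value is $0$ or $\beta$, which proves (i).

For (ii), suppose that $\nu(A_{t_i}) > 0$ and generation $i$ is not missed. Then $p^*$ holds $f_i^*$ and a player in $Q_i$ holds $s_i$, so $s_i \neq f_i^*$. Hence $i > 1$, generation $i-1$ is not missed, and $s_i = f_i^x$ for $x = x_{i-1}$. At time $t_i$, the two players of $Q_{i-1}^x$ can receive only $f_i^x$, its partner, and $s_{i-1}$. As $f_i^x$ is elsewhere, one of them holds $s_{i-1}$. So generation $i-1$ is moved. We can thus charge each positive $\nu(A_{t_i})$ to generation $i$ if it is missed, and to the moved generation $i-1$ otherwise. No generation is charged twice.

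For (iii), assign each $s_i$ throughout its life to a player in its last non-empty list. If generation $i < N$ is not missed, this player is in $Q_i^{x_i}$. At time $t_{i+1}$, give the partner of $s_{i+1} = f_{i+1}^{x_i}$ to the other player of this pair. The remaining 19 entities of generation $i+1$ serve the remaining 19 players.
\end{proof}

\subsection{Deterministic algorithms}

\begin{theorem}
\label{thm:limit}
No deterministic algorithm with 1-lookahead has a competitive ratio greater than $\sqrt{2}-1$. For $w \geq 2$, no deterministic algorithm with $w$-lookahead has a competitive ratio greater than $1-\beta_w$, where $\beta_w$ is the positive root of $\beta^2 + (2w+1)\beta = 2$; moreover, $1-\beta_w < w/(w+1)$. Both limits hold for all-or-nothing inputs with 21 players and 105 entities, regardless of running time, and even if an additive constant is allowed.
\end{theorem}
\begin{proof}
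We complete the lists of the survivors and compare the algorithm with the offline solution in Lemma~\ref{lem:gadget}(iii). Each generation is credited with the stability rewards of its survivor and with the minimum values that Lemma~\ref{lem:gadget} attributes to it.

Suppose that $w = 1$, so that $t_i = i$. Let $\beta = \sqrt{2}-1$.
\begin{itemize}
\item If generation $i$ is missed, the life of $s_i$ ends at time $i+1$. It offers one stability reward, which the algorithm does not get.
\item If it is unmoved, the life of $s_i$ ends at time $i+2$. It offers two rewards, and the algorithm does not get the second.
\item If it is moved, the life of $s_i$ ends at time $i+3$. Its last list consists of the player in $Q_i^{x_i}$ who does not hold it in $A_{i+1}$. It offers three rewards. The algorithm loses the first and at least one of the other two.
\end{itemize}
The list at time $i+2$ is determined by $A_i$, and the list at time $i+3$ by $A_i$ and $A_{i+1}$, so the construction is legitimate.

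Suppose that $w \geq 2$. Let $\beta = \beta_w$. Define $u_i$ to be $t_i+1$, $t_i+w+1$, or $t_i+w$ according to whether generation $i$ is missed, unmoved, or moved. During $[t_{i+1}+1,u_i+w]$, the list of $s_i$ is $Q_i$ if the generation is missed, and $Q_i^{x_i}$ otherwise. Its life ends at time $u_i+w+1$, when the list shrinks to a single player who does not hold $s_i$ in $A_{u_i}$. This last list is shown after $A_{u_i}$ is chosen. The lists in the moved and unmoved cases first differ at time $t_{i+1}+w+1$, which is shown after $A_{t_{i+1}}$ is chosen. So the construction is again legitimate. The survivor offers $u_i + w + 1 - t_i$ rewards. The algorithm cannot keep it with one player throughout $[t_i,u_i]$, or throughout $[u_i,u_i+w+1]$. It therefore loses at least two of these rewards.

The credits per generation are as follows. The entries for the algorithm are upper bounds.
\begin{center}
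\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{$w=1$} & \multicolumn{2}{c}{$w \geq 2$} \\
 & algorithm & offline & algorithm & offline \\ \hline
missed & $\beta$ & $1$ & $w+\beta$ & $w+2$ \\
unmoved & $1$ & $2+\beta$ & $2w$ & $2w+2+\beta$ \\
moved & $1+\beta$ & $3+\beta$ & $2w-1+\beta$ & $2w+1+\beta$
\end{tabular}
\end{center}
The only exception is that the offline credit of generation $N$ may be smaller by $\beta$.

For $w=1$, the identity $\beta^2 + 2\beta = 1$ shows that all three rows have ratio $\sqrt{2}-1$. For $w \geq 2$, the identity $\beta(2w+1+\beta) = 2$ shows that the last two rows have ratio $1-\beta$. The first row has ratio at most $1-\beta$, because $\beta(w+3) \leq \beta(2w+1) < 2$. Writing $R$ for the claimed limit, we obtain
\[
\val(A_{1:\tau}) \leq R\,\bigl(\val(O_{1:\tau}) + \beta\bigr) \qquad \text{and} \qquad \val(O_{1:\tau}) \geq N,
\]
where $\tau = t_N + 4w$. The limits follow as $N \to \infty$. If rational values are required, replace $\beta$ by a rational number close to it; the ratios change arbitrarily little. Finally, $\beta_w < 1$ gives $\beta_w = 2/(2w+1+\beta_w) > 1/(w+1)$.
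\end{proof}

\subsection{Randomized algorithms}

For comparison, we record the best randomized ratio. The algorithm is the random reset strategy known for benefit task systems~\cite{JKKSS01}, and we claim no novelty for it.

\begin{theorem}
For every $w \geq 1$, the best competitive ratio of a randomized algorithm with $w$-lookahead and unlimited running time is $w/(w+1)$.
\end{theorem}
\begin{proof}
Cut the time line into blocks of $w+1$ steps with a uniformly random offset. A whole block is visible at its first step, so we can solve each block optimally. The result is worth at least $\val(O_{1:\tau})$ minus the stability rewards that $O_{1:\tau}$ earns across the cuts. Each pair of consecutive steps is cut with probability $1/(w+1)$, which gives the ratio.

Conversely, take one entity $e$ and make all values zero. Let $L_t(e) = P$ for $t \in [1,w+1]$, and let $L_{w+2}(e) = \{p\}$ for a uniformly random player $p$. The optimum is $w+1$. An algorithm earns more than $w$ only if it gives $e$ to $p$ at time 1, before $p$ is visible. So for some $p$ its expected value is at most $w + 1/n$, and $n$ can be arbitrarily large.
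\end{proof}

\section{Conclusion}

With 1-lookahead and unlimited running time, the best deterministic competitive ratio for multistage online maxmin allocation lies between $0.4078$ and $\sqrt{2}-1$, and it equals $\sqrt{2}-1$ on all-or-nothing inputs. Thus the problem is strictly easier than its analogue for arbitrary set families, where the ratio is $1/4$, and deterministic algorithms cannot reach the randomized ratio of $1/2$.

We have not determined the exact constant for general inputs. The proof of Lemma~\ref{lem:aon} breaks down when a heavy allocation has a minimum value that is positive but not optimal. For $w \geq 2$, we have separated deterministic from randomized algorithms, but we do not claim that $1-\beta_w$ is tight. It also remains open whether $\sqrt{2}-1$ can be reached deterministically in polynomial time when the single-shot instances are bipartite matching problems.

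\begin{thebibliography}{10}

\bibitem{BEM18}
E.~Bampis, B.~Escoffier, and S.~Mladenovic.
\newblock Fair resource allocation over time.
\newblock In {\em Proceedings of the 17th International Conference on Autonomous Agents and Multiagent Systems}, pages 766--773, 2018.

\bibitem{BEST19}
E.~Bampis, B.~Escoffier, K.~Schewior, and A.~Teiller.
\newblock Online multistage subset maximization problems.
\newblock In {\em Proceedings of the 27th Annual European Symposium on Algorithms}, pages 11:1--11:14, 2019.

\bibitem{BS06}
N.~Bansal and M.~Sviridenko.
\newblock The {S}anta {C}laus problem.
\newblock In {\em Proceedings of the 38th Annual ACM Symposium on Theory of Computing}, pages 31--40, 2006.

\bibitem{BD05}
I.~Bez\'{a}kov\'{a} and V.~Dani.
\newblock Allocating indivisible goods.
\newblock {\em ACM SIGecom Exchanges}, 5:11--18, 2005.

\bibitem{CCK09}
D.~Chakrabarty, J.~Chuzhoy, and S.~Khanna.
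\newblock On allocating goods to maximize fairness.
\newblock In {\em Proceedings of the 50th IEEE Symposium on Foundations of Computer Science}, pages 107--116, 2009.

\bibitem{C21}
S.-W. Cheng.
\newblock Multistage online maxmin allocation of indivisible entities.
\newblock arXiv:2112.00320, 2021.

\bibitem{CM19}
S.-W. Cheng and Y.~Mao.
\newblock Restricted max-min allocation: approximation and integrality gap.
\newblock In {\em Proceedings of the 46th International Colloquium on Automata, Languages, and Programming}, pages 38:1--38:13, 2019.

\bibitem{DRZ20}
S.~Davies, T.~Rothvoss, and Y.~Zhang.
\newblock A tale of {Santa Claus}, hypergraphs and matroids.
\newblock In {\em Proceedings of the 31st Annual ACM-SIAM Symposium on Discrete Algorithms}, pages 2748--2757, 2020.

\bibitem{GTW14}
A.~Gupta, K.~Talwar, and U.~Wieder.
\newblock Changing bases: multistage optimization for matroids and matchings.
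\newblock In {\em Proceedings of the 41st International Colloquium on Automata, Languages, and Programming}, pages 563--575, 2014.

\bibitem{JKKSS01}
T.S. Jayram, T.~Kimbrel, R.~Krauthgamer, B.~Schieber, and M.~Sviridenko.
\newblock Online server allocation in a server farm via benefit task systems.
\newblock In {\em Proceedings of the 33rd Annual ACM Symposium on Theory of Computing}, 2001.

\end{thebibliography}

\end{document}
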